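\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{The value of observing expirations in min-max regret scheduling of unit jobs with interval due-dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single machine scheduling of $n$ unit-length jobs with interval due-dates and positive integer weights at most $M$, under the maximum regret of the weighted number of late jobs. We ask how much regret can be avoided if the decision-maker sees which jobs have expired and revises the schedule. Let $A$ be the smallest maximum regret of such an adaptive policy, which may be randomized. We prove that the fixed schedule computed for the interval lower bounds has maximum regret $O((A+M)\log(1+\min\{n,M\}))$. The logarithmic factor is necessary, even when the best fixed schedule is compared with a deterministic policy. For unit weights and deterministic policies, the best fixed schedule has maximum regret at most $2A+1$, and this bound is attained.
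\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the scheduling of unit-length jobs on a single machine, where a job that misses its due-date incurs a fixed cost. Drwal \cite{drwal} introduced the variant in which each due-date is only known to lie in an interval, and a schedule is judged by its maximum regret. This is the largest amount, over all scenarios, by which its cost exceeds that of a schedule prepared with full knowledge of the due-dates.

In that model the order of jobs is fixed in advance. A job keeps its position even when it can no longer be completed on-time. The application that motivates \cite{drwal} is the sequencing of urgent medical treatments, and in a hospital the staff can often see that a treatment has become pointless and turn to another patient. The same is true of perishable goods that can be inspected before dispatch. This leads to the question of the present paper: {\em how much regret can be avoided by observing which jobs have expired?}

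For the min-max criterion the corresponding question is trivial, since the scenario of all lower bounds is the worst one whatever the decision-maker may observe. For the min-max regret criterion the situation is different. The worst-case scenario found in \cite{drwal} lets a job expire, whenever its interval allows, just before its turn. It thus exploits the blindness of a fixed schedule, and it need not be effective against a decision-maker who reacts. One could therefore expect that on some instances observation removes nearly all the regret.

We show that the gain is limited. Apart from an additive term of the order of the largest weight, observation reduces the maximum regret by at most a logarithmic factor, even when combined with randomization. On some instances it does achieve a logarithmic factor. Randomization alone gains at most a factor of two.

\subsection{Related Work}

The min-max regret approach is presented in \cite{kouvelis} and surveyed in \cite{aissi}. The number of late jobs under a finite list of due-date scenarios was studied in \cite{aloulou}. The closest work is \cite{drwal}, which gives a polynomial time algorithm for unit weights and a mixed-integer program for arbitrary weights. Its experiments show that the {\em lower bound (LB) heuristic}, which solves the problem for the earliest possible due-dates, performs well. Only fixed schedules are considered there.

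Collecting items with unknown expiration times is a known online problem. Bienkowski et al.\ \cite{bienkowski} call it the decremental set problem. They show that the best competitive ratio is $2$ for deterministic algorithms, and $e/(e-1)$ for randomized algorithms with unit weights. It is a special case of online bipartite matching \cite{kvv} with vertex weights \cite{aggarwal}. These results measure the loss against the whole optimal value, and their lower bounds concern specially chosen instances. Our question requires a lower bound for {\em every} system of intervals, including those where the regret is a tiny fraction of the optimal value. The variant with known distributions of expiration times is studied in \cite{cygan} and \cite{xu}, with the aim of maximizing the expected value.

Static and adaptive solutions have been compared for the expected and the worst-case objective, see for example \cite{dean}, \cite{bertsimas} and, for robust scheduling, \cite{cohen}. Mastin, Jaillet and Chin \cite{mastin} showed that under interval {\em costs} randomization reduces the min-max regret by at most a factor of two. We are not aware of an earlier comparison of fixed and adaptive schedules for the regret under interval due-dates.

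Two ingredients of our proofs are borrowed. The basic trap for a policy consists of two jobs, one of which expires first; it is the standard hard instance of online matching \cite{kvv}, \cite{bienkowski}. To place many such traps in a given instance we use a fixed point argument of the kind known from markets with indivisible goods \cite{gale}.

\subsection{Contribution of the Paper}

Throughout, there are $n$ unit-length jobs, all data are positive integers, and $M$ is the largest weight. Let $Z^*$ be the smallest maximum regret of a fixed schedule. Let $A_d$ and $A_r$ be the corresponding values for deterministic and for randomized adaptive policies. A randomized policy is judged by its expected regret in a scenario chosen without knowledge of its random choices. Our results are as follows.

\begin{enumerate}[1)]
\item On every instance, the schedule returned by the LB heuristic has maximum regret at most
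$$
(9A_r+11M)\cdot\min\{\ln n,\;2\ln(2M^2)\}
$$
(Section \ref{sec:general}). This is the main result.
\item For unit weights, $Z^*\le 2A_d+1$ (Section \ref{sec:unit}).
\item There are instances with $Z^*\ge(1-o(1))(A_d+M)\log_2 n$, and the worst-case ratio of $Z^*$ to $A_d+M$, or to $A_r+M$, has order $\log\min\{n,M\}$. The term $M$ cannot be omitted. The bound for unit weights is attained for every value of $A_d$ (Section \ref{sec:instances}).
\end{enumerate}

Section \ref{sec:form} defines the problem and gives two elementary bounds for fixed schedules. Section \ref{sec:conclusions} lists the questions that remain open.

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

The main symbols are collected in Table \ref{tab:0}. Let $J=\{1,\ldots,n\}$ be the set of jobs, with weights $w_j$ and integer due-dates $d_j\in\{1,\ldots,T\}$, where $T\ge n$. We write $w(P)=\sum_{j\in P}w_j$ and $[x]_+=\max\{x,0\}$. {\em Slot} $t$ is the time interval from $t-1$ to $t$. A schedule $\pi$ assigns the jobs to distinct slots $C(\pi,j)\in\{1,\ldots,n\}$, and job $j$ is on-time if $C(\pi,j)\le d_j$.

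It is convenient to count the on-time jobs instead of the late ones. Let $G(\pi,d)$ be their total weight, and let $G^*(d)=\max_\pi G(\pi,d)$. A set $I$ of jobs can be on-time simultaneously if and only if
\begin{equation}\label{eq:hall}
|\{j\in I: d_j\le t\}|\le t\quad\text{for all } t,
\end{equation}
and such sets are the independent sets of a matroid.

We will use the dual problem. A {\em price vector} is an element of
$$
Q=\{q\in\mathbb{R}^T: M\ge q_1\ge\ldots\ge q_T\ge0\}.
$$
Define
$$
D(q,d)=\sum_{t=1}^T q_t+\sum_{j\in J}[w_j-q_{d_j}]_+ .
$$
If the jobs of a set $P$ occupy distinct slots $C_j\le d_j$, then for every $q\in Q$:
\begin{equation}\label{eq:weak}
w(P)\le\sum_{t=1}^T q_t+\sum_{j\in P}(w_j-q_{C_j})\le D(q,d).
\end{equation}
The duality theorem for weighted bipartite matching gives
$$
G^*(d)=\min_{q\in Q}D(q,d),
$$
with the minimum attained at an integer vector. The restriction to $Q$ is harmless, since a dual solution remains feasible when each $q_t$ is replaced by $\min\{M,q_1,\ldots,q_t\}$.

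We say that $q$ {\em supports} $d$ if $D(q,d)=G^*(d)$. A job is {\em profitable} if $w_j>q_{d_j}$. When $q$ supports $d$, an optimal schedule satisfies \eqref{eq:weak} with equality, which gives the following property:
\begin{itemize}
\item[(P)] in an optimal schedule every profitable job $j$ is on-time, and occupies a slot of price $q_{d_j}$.
\end{itemize}
Finally, the effect on $D$ of changing one due-date from $s$ to $t\ge s$ is:
\begin{equation}\label{eq:move}
[w_j-q_t]_+-[w_j-q_s]_+=[\min\{w_j,q_s\}-q_t]_+\le q_s-q_t .
\end{equation}

\subsection{Definition of Uncertain Problem}

Each job has an interval $[d_j^-,d_j^+]\subseteq[1,T]$ with integer bounds. A {\em scenario} is an integer vector $d$ with $d^-\le d\le d^+$. Real due-dates may be rounded down without affecting anything below. The maximum regret of a schedule is
$$
Z(\pi)=\max_d\,\big(G^*(d)-G(\pi,d)\big),
$$
and $Z^*=\min_\pi Z(\pi)$ is the value studied in \cite{drwal}.

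An {\em adaptive policy} knows the weights and the intervals, and fills the slots $1,\ldots,T$ one at a time. Before slot $t$ it is shown the set $\{j:d_j<t\}$ of {\em expired} jobs. It then selects an unprocessed job or leaves the slot idle. Its regret in scenario $d$ is $G^*(d)$ minus the weight of the jobs that it completes on-time. There is no limit on its running time.

We denote by $A_d$ the smallest maximum regret of a deterministic policy. A randomized policy is a probability distribution over deterministic ones. We denote by $A_r$ the minimum, over randomized policies, of the largest expected regret over scenarios. The value $Z_r$ is defined in the same way for distributions over fixed schedules. Clearly $A_r\le A_d\le Z^*$ and $A_r\le Z_r\le Z^*$.

\subsection{Bounds on Maximum Regret}

Define the {\em spread} of an instance as
$$
\Gamma=G^*(d^+)-G^*(d^-).
$$
Let $\pi^-$ be any optimal schedule for $d^-$, that is, an output of the LB heuristic. The spread approximates the regret of fixed schedules.

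\begin{lemma}\label{lem:spread}
$Z^*\le Z(\pi^-)\le\Gamma\le 2Z^*+M$.
\end{lemma}

{\em Proof.}
In every scenario $\pi^-$ earns at least $G^*(d^-)$, and the optimum is at most $G^*(d^+)$. Thus $Z(\pi^-)\le\Gamma$.

For any schedule $\pi$ let
$$
E=\{j:C(\pi,j)\le d_j^-\},\qquad L=\{j:d_j^-<C(\pi,j)\le d_j^+\}.
$$
Since $w(E)\le G^*(d^-)$, the scenario $d^+$ gives $Z(\pi)\ge\Gamma-w(L)$. Now, as in \cite{drwal}, put $d_j=C(\pi,j)-1$ for $j\in L$, and $d_j=d_j^+$ otherwise. Then $\pi$ earns $w(E)$. If its first job is moved to the end, all other jobs of $E\cup L$ are on-time. Hence
\begin{equation}\label{eq:shift}
Z(\pi)\ge w(L)-M.
\end{equation}
Adding the two bounds gives $2Z(\pi)\ge\Gamma-M$.
\qed

\bigskip

Randomization without observation has little effect. The next lemma is the counterpart, for due-dates, of the bound for interval costs in \cite{mastin}.

\begin{lemma}\label{lem:lottery}
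$Z^*\le 2Z_r$.
\end{lemma}

{\em Proof.}
Let $r(\pi,\sigma)=\max_d(G(\sigma,d)-G(\pi,d))$, so that $Z(\pi)=\max_\sigma r(\pi,\sigma)$. The function $r$ satisfies the triangle inequality. The maximum over $d$ can be taken separately for each job. It is attained at $d_j=C(\sigma,j)$ if this value lies in the interval of $j$, and at $d_j=d_j^-$ otherwise. This scenario does not depend on $\pi$. Consequently, if $\pi'$ is drawn from an optimal distribution, then $\mathbb{E}\,r(\pi',\sigma)\le Z_r$ for every $\sigma$.

By the triangle inequality, $Z(\pi)\le\mathbb{E}\,r(\pi,\pi')+Z_r$ for every $\pi$. Drawing $\pi$ independently from the same distribution gives $\mathbb{E}\,Z(\pi)\le2Z_r$.
\qed

\section{Bound for the General Case}\label{sec:general}

In this section we bound the spread in terms of $A_r$. The adversary starts from one scenario and exchanges the due-dates at random within certain pairs of jobs. We first state what makes a family of pairs effective.

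\begin{lemma}\label{lem:swap}
Let $q$ support a scenario $d$, and let $(x_c,y_c)$ be disjoint pairs of jobs. Suppose that for each $c$ the intervals of both jobs contain $d_{x_c}$ and $d_{y_c}$, and
$$
\rho_c:=q_{d_{y_c}}-q_{d_{x_c}}>0,\qquad \min\{w_{x_c},w_{y_c}\}\ge q_{d_{x_c}}+2\rho_c .
$$
Then $A_r\ge\sum_c\rho_c$.
\end{lemma}

{\em Proof.}
For each pair toss an independent fair coin to decide whether its two due-dates are exchanged. Both jobs are profitable, so by (P) they are on-time in an optimal schedule for $d$. They can exchange their slots together with their due-dates. Thus every resulting scenario has optimal value at least $D(q,d)$.

Fix a deterministic policy and bound its on-time weight by the middle expression of \eqref{eq:weak}. An unpaired job contributes at most $[w_j-q_{d_j}]_+$, which is its term in $D(q,d)$.

Consider a pair $(x,y)$, omitting the index $c$. Let $t=d_y$ and $t'=d_x$; since $\rho>0$, we have $t<t'$. Put $s_x=w_x-q_{t'}$ and $s_y=w_y-q_{t'}$. Both numbers are at least $2\rho$, and the pair contributes $s_x+s_y-\rho$ to $D(q,d)$.

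Condition on all the other coins. Neither job is shown as expired before any of the slots $1,\ldots,t$, so the decisions in these slots do not depend on the coin of this pair. A job $j\in\{x,y\}$ processed in one of them contributes at most $s_j-\rho$. Otherwise $j$ can be on-time only if it receives the due-date $t'$, so its expected contribution is at most $s_j/2\le s_j-\rho$. The expected contribution of the pair is therefore at most $s_x+s_y-2\rho$.

It follows that every deterministic policy, and hence every randomized one, has expected regret at least $\sum_c\rho_c$ under this distribution. Some scenario attains at least the average.
\qed

\bigskip

The lemma requires the price of the earlier due-date to lie well between the price of the later one and the weights of the jobs. We would like to choose the due-dates accordingly, but changing them changes the prices. The next lemma resolves this circular dependence. We use Kakutani's theorem \cite{kakutani}: a correspondence from a nonempty compact convex subset of $\mathbb{R}^k$ to itself, with a closed graph and nonempty convex values, has a fixed point.

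\begin{lemma}\label{lem:fixed}
For every job $j$ and every $q\in Q$ let $\Delta_j(q)$ be a nonempty set of integers from $[d_j^-,d_j^+]$. Suppose that the set $\{q\in Q:s\in\Delta_j(q)\}$ is closed for all $j$ and $s$. Then there exist a scenario $d$ and a vector $q$ supporting it, such that $d_j\in\Delta_j(q)$ for all $j$.
\end{lemma}

{\em Proof.}
Let $\xi=(\xi_{js})$ consist of one probability distribution on $\{1,\ldots,T\}$ for each job, and put
$$
D(q,\xi)=\sum_t q_t+\sum_{j,s}\xi_{js}[w_j-q_s]_+ .
$$
Map $(q,\xi)$ to the set of all $(q',\xi')$ such that $q'$ minimizes $D(\cdot,\xi)$ over $Q$, and $\xi'_{js}>0$ only for $s\in\Delta_j(q)$. The values are nonempty and convex. The graph is closed, by the continuity of $D$ and the assumption on $\Delta_j$. Let $(q,\xi)$ be a fixed point.

Consider the transportation problem of maximizing $\sum w_jf_{jst}$ over variables $f_{jst}\ge0$, $t\le s$, subject to $\sum_tf_{jst}\le\xi_{js}$ and $\sum_{j,s}f_{jst}\le1$. As in Section \ref{sec:form}, its dual amounts to minimizing $D(\cdot,\xi)$ over $Q$. Thus $q$, together with the numbers $[w_j-q_s]_+$, is an optimal dual solution. Let $f$ be an optimal primal solution.

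Join job $j$ to slot $t$ by an edge if some $s\in\Delta_j(q)$ satisfies
\begin{equation}\label{eq:edge}
t\le s\quad\text{and}\quad w_j-q_t=[w_j-q_s]_+ .
\end{equation}
Call $j$ {\em forced} if $w_j>q_s$ for all $s\in\Delta_j(q)$. By complementary slackness, the numbers $\sum_sf_{jst}$ form a fractional matching in this graph, which saturates all forced jobs and all slots of positive price. The bipartite matching polytope is integral, so some matching saturates them as well.

If $j$ is matched to $t$, let $d_j$ be a value $s\in\Delta_j(q)$ satisfying \eqref{eq:edge}. If $j$ is unmatched, choose $d_j\in\Delta_j(q)$ with $w_j\le q_{d_j}$. The matched jobs are on-time in $d$ and their total weight equals $D(q,d)$. Hence $q$ supports $d$.
\qed

\bigskip

For $V\subseteq J$ let $d^V$ be the scenario in which the jobs of $V$ take their upper bounds and all other jobs take their lower bounds. Define
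$$
g_j(q)=[w_j-q_{d_j^+}]_+-[w_j-q_{d_j^-}]_+,
$$
so that $D(q,d^V)=D(q,d^-)+\sum_{j\in V}g_j(q)$. We now show that if many jobs gain from their upper bounds at supporting prices, then every policy has a large regret.

\begin{lemma}\label{lem:main}
Let $\bar q$ support $d^V$, and let $g_j(\bar q)\ge\lambda>0$ for all $j\in V$. Then
$$
\lambda|V|\le 9A_r+11M .
$$
\end{lemma}

{\em Proof.}
We may assume that $V\neq\emptyset$, so $\lambda\le M$. We divide $V$ into triples. In each triple one job gives up its late due-date, and the other two form a pair for Lemma \ref{lem:swap}.

\medskip
{\em Step 1: the triples.}
Sort $V$ by nondecreasing $d_j^+$ and take $k=\lfloor|V|/3\rfloor$ consecutive disjoint triples. In triple $c$ let $\alpha_c$ be the largest lower bound, $\beta_c$ the smallest upper bound, and $\gamma_c$ the largest upper bound. Name its jobs $x_c,y_c,z_c$ so that $w_{x_c}\ge w_{y_c}\ge w_{z_c}$. Since $\beta_c\le\gamma_c\le\beta_{c+1}$, we have
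\begin{equation}\label{eq:tele}
\sum_{c=1}^k(q_{\beta_c}-q_{\gamma_c})\le M\quad\text{for every }q\in Q.
\end{equation}
By \eqref{eq:move}, every job $j$ of the triple satisfies $\min\{w_j,\bar q_{d_j^-}\}\ge\bar q_{d_j^+}+\lambda$. Hence
\begin{equation}\label{eq:window}
\min\{w_{z_c},\bar q_{\alpha_c}\}\ge\bar q_{\gamma_c}+\lambda .
\end{equation}
Call the triple {\em active} if $\bar q_{\beta_c}-\bar q_{\gamma_c}<\lambda$. In this case \eqref{eq:window} gives $\bar q_{\alpha_c}>\bar q_{\beta_c}$. Thus $\alpha_c<\beta_c$, and the intervals of all three jobs contain $[\alpha_c,\beta_c]$.

\medskip
{\em Step 2: a new scenario.}
For an active triple put $\theta_c(q)=(w_{y_c}+q_{\beta_c})/2$. Let $\Delta_{x_c}(q)=\{\beta_c\}$ and $\Delta_{z_c}(q)=\{\alpha_c\}$. Let $\Delta_{y_c}(q)$ consist of the integers $t\in[\alpha_c,\beta_c]$ that satisfy both conditions:
\begin{enumerate}[(i)]
\item $t=\alpha_c$ or $q_{t-1}\ge\theta_c(q)$,
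\item $t=\beta_c$ or $q_t\le\theta_c(q)$.
\end{enumerate}
The conditions are closed in $q$, and the first $t$ satisfying (ii) also satisfies (i). For every job outside the active triples let $\Delta_j(q)=\{d_j^V\}$.

Let $d\le d^V$ and $q$ be given by Lemma \ref{lem:fixed}. For active triples write $\theta_c=\theta_c(q)$ and
$$
\rho_c=[\min\{q_{\alpha_c},\theta_c\}-q_{\beta_c}]_+ .
$$

\medskip
{\em Step 3: the sum of $\rho_c$ is large.}
We estimate $G^*(d^V)-G^*(d)$ in two ways. At the old prices, keeping only the terms of the jobs $z_c$ and using \eqref{eq:move} and \eqref{eq:window}, we obtain
\begin{align*}
G^*(d^V)-G^*(d)&\ge D(\bar q,d^V)-D(\bar q,d)\\
&\ge\sum_{c\text{ active}}\big(\lambda-(\bar q_{\beta_c}-\bar q_{\gamma_c})\big)\ge k\lambda-M .
\end{align*}
The last inequality follows from \eqref{eq:tele}, since the corresponding terms of inactive triples are nonpositive.

At the new prices, $G^*(d^V)-G^*(d)\le D(q,d^V)-D(q,d)$. In each active triple we pass from $d$ to $d^V$ by first raising all three due-dates to $\beta_c$, and then to their upper bounds. By \eqref{eq:move}, the increases of $D(q,\cdot)$ are as follows.
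\begin{enumerate}[(a)]
\item Raising the due-date of $z_c$ to $\beta_c$ adds $[\min\{w_{z_c},q_{\alpha_c}\}-q_{\beta_c}]_+$. This is at most $2\rho_c$, because $w_{z_c}-q_{\beta_c}\le2(\theta_c-q_{\beta_c})$.
\item Raising the due-date of $y_c$ to $\beta_c$ adds at most $\rho_c$. Indeed, if $d_{y_c}<\beta_c$, then $q_{d_{y_c}}\le\min\{q_{\alpha_c},\theta_c\}$ by (ii).
\item At most two of the three jobs have upper bounds above $\beta_c$, and each of them adds at most $q_{\beta_c}-q_{\gamma_c}$.
\end{enumerate}
By \eqref{eq:tele} the total is at most $3\sum_c\rho_c+2M$. Together with the first estimate this gives
\begin{equation}\label{eq:rho}
k\lambda\le3\sum_c\rho_c+3M .
\end{equation}

\medskip
{\em Step 4: $A_r\ge\sum_c\rho_c$.}
From now on consider only the active triples with $\rho_c>0$. They satisfy $w_{x_c}\ge w_{y_c}>\theta_c>q_{\beta_c}$. Let $t_c=d_{y_c}$. In both cases of (ii) we have $q_{t_c}\le\theta_c$, so $x_c$ and $y_c$ are profitable.

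We need supporting prices in which slot $t_c$ costs exactly $\min\{q_{\alpha_c},\theta_c\}$. If $t_c=\alpha_c$, this already holds. If $t_c>\alpha_c$, then $q_{\alpha_c}\ge q_{t_c-1}\ge\theta_c$ by (i), so it fails only when
\begin{equation}\label{eq:step}
q_{t_c}<\theta_c\le q_{t_c-1}.
\end{equation}
In that case all earlier slots are more expensive than $t_c$. By (P), a profitable job with due-date $t_c$ must occupy slot $t_c$ itself. Therefore $y_c$ is the only profitable job with this due-date.

Let $\hat q$ be obtained from $q$ by raising the price of $t_c$ to $\theta_c$ for every $c$ satisfying \eqref{eq:step}. By the last observation no slot is raised twice, and a raise does not affect the price at the due-date of any other profitable job. We have $q_t\le\hat q_t\le q_{t-1}$ for $t\ge2$, and $\hat q_1=q_1$, so $\hat q\in Q$. Each raise is offset in $D$ by an equal decrease of the term of $y_c$. Hence $D(\hat q,d)\le D(q,d)$, and $\hat q$ supports $d$. Moreover,
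$$
\hat q_{d_{y_c}}-\hat q_{d_{x_c}}=\rho_c,\qquad
w_{x_c}\ge w_{y_c}=q_{\beta_c}+2(\theta_c-q_{\beta_c})\ge\hat q_{d_{x_c}}+2\rho_c .
$$
Lemma \ref{lem:swap} gives $A_r\ge\sum_c\rho_c$. By \eqref{eq:rho} we conclude that
$$
\lambda|V|\le3k\lambda+2\lambda\le9A_r+11M.
$$
\qed

\bigskip

To pass from Lemma \ref{lem:main} to the spread, we charge a fee $\lambda$ for each job that takes its upper bound. As the fee falls from $M$ to $0$, the best value net of fees grows from $G^*(d^-)$ to $G^*(d^+)$. The lemma shows that each halving of the fee adds only $O(A_r+M)$.

\begin{theorem}\label{thm:main}
For every instance with $n$ unit-length jobs and positive integer weights at most $M$,
$$
Z^*\le Z(\pi^-)\le\Gamma\le(9A_r+11M)\cdot\min\{\ln n,\;2\ln(2M^2)\}.
$$
\end{theorem}

{\em Proof.}
By Lemma \ref{lem:spread} only the last inequality needs a proof. Let $B=9A_r+11M$ and
$$
\Phi(\lambda)=\max_{V\subseteq J}\,\big(G^*(d^V)-\lambda|V|\big).
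$$
The function $\Phi$ is convex and piecewise linear. Since $G^*(d^V)\le G^*(d^-)+M|V|$, we have $\Phi(M)=G^*(d^-)$.

Fix $\lambda>0$. Let $\Delta_j(q)$ contain $d_j^+$ when $g_j(q)\ge\lambda$, and $d_j^-$ when $g_j(q)\le\lambda$. Apply Lemma \ref{lem:fixed} and put $V=\{j:d_j>d_j^-\}$. Then $q$ supports $d^V$, with $g_j(q)\ge\lambda$ on $V$ and $g_j(q)\le\lambda$ outside $V$. For every $V'\subseteq J$:
\begin{align*}
G^*(d^{V'})-\lambda|V'|&\le D(q,d^-)+\sum_{j\in V'}(g_j(q)-\lambda)\\
&\le D(q,d^-)+\sum_{j\in V}(g_j(q)-\lambda)=G^*(d^V)-\lambda|V| .
\end{align*}
Thus $V$ attains $\Phi(\lambda)$. By Lemma \ref{lem:main}, $-\Phi'(\lambda)=|V|\le B/\lambda$ wherever the derivative exists. Integration gives
\begin{equation}\label{eq:phi}
\Phi(\lambda)-G^*(d^-)\le B\ln(M/\lambda),\qquad 0<\lambda\le M .
\end{equation}

\medskip
{\em The bound in terms of $n$.}
For $n\le2$ it follows from $\Gamma\le(n-1)M$. For $n\ge3$ take $\lambda=eM/n$. Since $\Phi(\lambda)\ge G^*(d^+)-\lambda n$, inequality \eqref{eq:phi} gives
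$$
\Gamma\le eM+B(\ln n-1)\le B\ln n.
$$

\medskip
{\em The bound in terms of $M$.}
Let $q$ be an integer vector supporting $d^-$. Raise each $d_j^-$ to the last slot $t\le d_j^+$ with $q_t=q_{d_j^-}$. This leaves $D(q,d^-)$ unchanged, and hence also $G^*(d^-)$ and $\Gamma$. Narrowing the intervals cannot increase $A_r$. It is therefore enough to treat the new instance, to which $\Phi$ and $B$ now refer. If $d_j^-<d_j^+$, then the price drops just after slot $d_j^-$. So the jobs with $d_j^-<d_j^+$ fall into at most $M$ classes, each with a common lower bound.

Let $E$ be an optimal on-time set for $d^-$. It is independent in the matroid of $d^+$. An independent set that is not optimal can be improved by adding or exchanging one job, and each improvement gains at least $1$. Hence there is an optimal on-time set $I$ for $d^+$ with $m=|I\setminus E|\le\Gamma$. From each class take the $m$ jobs of $I$ with the largest upper bounds, or all its jobs in $I$ if there are fewer. They form a set $V$ with $|V|\le M\Gamma$.

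We check that $I$ satisfies \eqref{eq:hall} in the scenario $d^V$. Fix $t$ and consider the jobs $j\in I$ with $d_j^-\le t<d_j^+$. If all of them belong to $V$, the left side of \eqref{eq:hall} is the same as for $d^+$. Otherwise $V$ contains at least $m$ of them, from the class of an omitted one. The left side is then at most
$$
|\{j\in I:d_j^-\le t\}|-m\le|\{j\in E:d_j^-\le t\}|\le t .
$$
Consequently $\Phi(\lambda)\ge G^*(d^+)-\lambda M\Gamma$. Taking $\lambda=1/(2M)$ in \eqref{eq:phi} gives $\Gamma/2\le B\ln(2M^2)$.
\qed

\section{Bound for Unit-Weight Case}\label{sec:unit}

Let all weights be equal to $1$. Theorem \ref{thm:main} then gives $Z^*=O(A_r+1)$. In this section we find the exact bound for deterministic policies. Below, $s$ and $\tau$ range over the nonnegative integers. By K\H{o}nig's theorem,
\begin{equation}\label{eq:rank}
G^*(d)=\min_{s}\,\big(s+|\{j:d_j>s\}|\big).
\end{equation}
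For a scenario $d$ and a time $\tau$ define:
\begin{align*}
u_d(\tau)&=\max_{s\le\tau}\,\big(\tau-s-|\{j:s<d_j,\;d_j^+\le\tau\}|\big),\\
o_d(\tau)&=\max_{s\ge\tau}\,\big(|\{j:\tau<d_j\le s\}|-(s-\tau)\big),\\
v(\tau)&=\max_{s>\tau}\,\big(|\{j:\tau<d_j^+,\;d_j^-\le s\}|-(s-\tau)\big).
\end{align*}
We write $u$ for $u_{d^-}$. The first quantity measures a shortage of jobs that must be completed by time $\tau$. The other two measure the actual and the possible surplus of jobs after $\tau$.

\begin{lemma}\label{lem:unit}
For unit weights:
\begin{enumerate}[(i)]
\item $Z^*\le\max\{u(\tau),v(\tau)\}$ for every $\tau$,
\item $A_d\ge\min_\tau\max\{u_d(\tau),o_d(\tau)\}$ for every scenario $d$.
\end{enumerate}
\end{lemma}

{\em Proof.}
(i) Let $e_j=d_j^-$ if $d_j^+\le\tau$, and $e_j=\max\{d_j^-,\tau+1\}$ otherwise. Let $\pi$ be optimal for the scenario $e$. In a scenario $d$ we have $d_j<e_j$ only if $d_j\le\tau<d_j^+$. Thus
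$$
G(\pi,d)\ge G^*(e)-|\{j:d_j\le\tau<d_j^+\}|,
$$
while $G^*(d)\le\tau+|\{j:d_j>\tau\}|$. Applying \eqref{eq:rank} to $e$ we get
$$
Z(\pi)\le\max_s\,\big(\tau-s+|\{j:d_j^+>\tau\}|-|\{j:e_j>s\}|\big).
$$
The terms with $s\le\tau$ are those of $u(\tau)$, and the terms with $s>\tau$ are those of $v(\tau)$.

(ii) Fix a deterministic policy. The adversary starts from $d$. Whenever the policy selects an unexpired job, the adversary resets the due-date of that job to its upper bound. This does not contradict any earlier observation, so the policy behaves in the same way in the final scenario $d'$. Let $P$ be its set of on-time jobs. Each $j\in P$ occupies a slot not later than $d_j$. If $\tau$ attains the minimum in \eqref{eq:rank} for $d'$, the regret equals
\begin{equation}\label{eq:regret}
\tau-|\{j\in P:d_j^+\le\tau\}|+|\{j\notin P:d_j>\tau\}| .
\end{equation}
For every $s$, at most $s$ jobs of $P$ have $d_j\le s$. For $s\le\tau$ this gives
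$$
|\{j\in P:d_j^+\le\tau\}|\le s+|\{j:s<d_j,\;d_j^+\le\tau\}|,
$$
so \eqref{eq:regret} is at least $u_d(\tau)$. For $s\ge\tau$ it gives
$$
|\{j\in P:d_j^+\le\tau\}|+|\{j\in P:\tau<d_j\le s\}|\le s,
$$
so \eqref{eq:regret} is at least $o_d(\tau)$.
\qed

\bigskip

It remains to choose the scenario from which the adversary starts.

\begin{theorem}\label{thm:unit}
If all weights are equal to $1$, then $Z^*\le2A_d+1$.
\end{theorem}

{\em Proof.}
Let $k=\lfloor Z^*/2\rfloor$. We show that $A_d\ge k$, assuming $k\ge1$.

We have $u(0)=0$, $u(\tau+1)\le u(\tau)+1$ and $u(\tau)\ge\tau-n$. Let $t$ be the smallest time such that $u(\tau)\ge k$ for all $\tau\ge t$. Then $t\ge1$, $u(t-1)<k$ and $u(t)=k$. Order the set $X=\{j:d_j^-<t\le d_j^+\}$ by nonincreasing upper bounds. Let $d^{(i)}$ be the scenario obtained from $d^-$ by {\em raising} the due-dates of the first $i$ jobs of $X$ to $t$. We will use the following observation twice.

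\begin{itemize}
\item[($*$)] Let $d=d^{(i)}$ and $\tau\ge t-1$. Suppose that all jobs of $X$ with $d_j^+>\tau$ are raised, $v(\tau)\ge2k$ and $u_d(\tau)<k$. Then $o_d(\tau')\ge k+1$ for all $\tau'<t$.
\end{itemize}

Indeed, let $s$ attain $v(\tau)$. At least $s-\tau+2k$ jobs satisfy $d_j^+>\tau$ and $d_j^-\le s$, and all of them have $t\le d_j\le s$. Since $u_d(\tau)<k$, at least $\tau-\tau'-(k-1)$ other jobs satisfy $\tau'<d_j\le d_j^+\le\tau$. Together, at least $s-\tau'+k+1$ jobs have $\tau'<d_j\le s$. This proves ($*$).

First take $i=|X|$ and $\tau=t-1$. The raised jobs do not affect $u_d(t-1)$, so $u_d(t-1)=u(t-1)<k$. Lemma \ref{lem:unit}(i) then gives $v(t-1)\ge2k$, and ($*$) applies. Hence there is a smallest $i$ for which $d=d^{(i)}$ satisfies
\begin{equation}\label{eq:early}
o_d(\tau')\ge k\quad\text{for all }\tau'<t .
\end{equation}
Fix this $d$. By Lemma \ref{lem:unit}(ii) it is enough to show that $u_d(\tau)\ge k$ for all $\tau\ge t$.

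Suppose that $u_d(\tau)<k$ for some $\tau\ge t$. Since $u(\tau)\ge k$, some raised job has $d_j^+\le\tau$. Thus $i\ge1$, and all jobs of $X$ with $d_j^+>\tau$ are raised. Next,
$$
u(\tau)\le u(t)+u_d(\tau)<2k .
$$
To see the first inequality, consider the term of $u(\tau)$ with index $s$. If $s\ge t$, it equals the corresponding term of $u_d(\tau)$. If $s<t$, splitting the period at $t$ shows that it is at most the sum of the term of $u(t)$ with index $s$ and the term of $u_d(\tau)$ with index $t$.

Lemma \ref{lem:unit}(i) now gives $v(\tau)\ge2k$. By ($*$), $o_d(\tau')\ge k+1$ for all $\tau'<t$. Changing one due-date changes $o_d$ by at most one, so $d^{(i-1)}$ also satisfies \eqref{eq:early}. This contradicts the choice of $i$.
\qed

\section{Worst-Case Instances}\label{sec:instances}

We now show that the bounds are tight. All the examples use the same simple policy, with ties broken in favor of the smaller upper bound.

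\medskip

{\bf Policy G.} In each slot, process a heaviest job among those that are unprocessed and unexpired, if there is one.

\medskip

We begin with unit weights. For $z\ge1$ take one job with interval $[1,1]$ and $2z$ jobs with interval $[1,z+1]$. Given a fixed schedule, let the jobs in slots $2,\ldots,z+1$ have due-date $1$, and let the others take their upper bounds. The schedule earns $1$ and the optimum is $z+1$. Since $\Gamma=z$, we have $Z^*=z$.

Policy G first processes the job with interval $[1,1]$, and then some number $k\le z$ of the other jobs. If $k=z$, its regret is zero. If $k<z$, all unprocessed jobs have due-dates at most $k+1$, so the optimum is at most $\min\{z+1,2k+1\}$. The regret is then at most $\min\{z-k,k\}\le\lfloor z/2\rfloor$. By Theorem \ref{thm:unit}, $A_d=\lfloor z/2\rfloor$, and that theorem holds with equality for every odd $z$.

For $z=1$ we get $Z^*=1$ and $A_d=A_r=0$, so the additive term in Theorem \ref{thm:main} cannot be omitted. In the same instance, ordering the two uncertain jobs at random in slots $2$ and $3$ gives expected regret at most $1/2$, so Lemma \ref{lem:lottery} is tight as well.

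Against Policy G, the adversary can at most double the number of uncertain jobs that are on-time. We now choose the weights so that each doubling is worth the same amount. The policy then loses the value of one doubling, while a fixed schedule loses almost all of them.

\begin{theorem}\label{thm:lower}
For all integers $h\ge2$ and $K\ge1$ there is an instance with $n=K2^{h+1}$ and $M=2^h$, such that
$$
A_d\le\frac{KM}{2},\qquad Z^*\ge\big(h-\lceil\log_2h\rceil\big)\frac{KM}{2}.
$$
\end{theorem}

{\em Proof.}
Let $N=K2^h$. Put $\delta_i=M/2$ for $1\le i\le K$, and $\delta_i=M/2^l$ for $K2^{l-1}<i\le K2^l$, $l=1,\ldots,h$. The instance has $N$ {\em urgent} jobs, with weight $M$ and interval $[1,N]$. It also has $N$ {\em routine} jobs, with weights $M-\delta_1,\ldots,M-\delta_N$ and interval $[N,N]$.

Let $W_0$ be the total weight of the routine jobs, and let $\mu(k)=\delta_1+\ldots+\delta_k$. At most $N$ jobs can be on-time. So a schedule with at most $k\le N$ urgent jobs on-time earns at most $W_0+\mu(k)$. This value is attained when $k$ urgent jobs and the $N-k$ heaviest routine jobs are on-time. Since $\mu(2K)-\mu(K)=KM/2$, and $\delta_{2i-1}+\delta_{2i}=\delta_i$ for $K<i\le N/2$, we have
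\begin{equation}\label{eq:double}
\mu(2k)-\mu(k)=KM/2\quad\text{for }K\le k\le N/2 .
\end{equation}

Policy G processes urgent jobs in slots $1,\ldots,k$ for some $k$, and then the heaviest routine jobs. It earns $W_0+\mu(k)$. Every other urgent job has due-date at most $k$, so no schedule has more than $2k$ urgent jobs on-time. The regret is at most $\mu(\min\{2k,N\})-\mu(k)$. For $k<K$ this equals $kM/2$, for $K\le k\le N/2$ it is given by \eqref{eq:double}, and for $k>N/2$ it is at most $\mu(N)-\mu(N/2)$. In all cases it is at most $KM/2$.

Now let a fixed schedule $\pi$ have $k$ urgent jobs in the first $N$ slots, and let $l=\lceil\log_2h\rceil$. If $k\le K2^l$, the regret in scenario $d^+$ is at least
$$
\mu(N)-\mu(K2^l)=(h-l)KM/2.
$$
Otherwise we use \eqref{eq:shift}. The set $L$ contains at least $k-1$ urgent jobs, so
$$
Z(\pi)\ge(k-2)M\ge(K2^l-1)M\ge K2^lM/2\ge hKM/2 .
$$
\qed

\bigskip

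These instances satisfy
$$
Z^*\ge\big(h-\lceil\log_2h\rceil\big)\frac{K}{K+2}\,(A_d+M).
$$
For $K=h$ the factor is $(1-o(1))\log_2n$, so the logarithm is not caused by the additive term. By Lemma \ref{lem:lottery}, at least half of this factor remains when the fixed schedule is chosen at random. Taking $K=1$ and $h=\lfloor\log_2\min\{n_0/2,M_0\}\rfloor$, and using Theorem \ref{thm:main}, we obtain the answer to the question posed in the introduction.

\begin{corollary}
Let $n_0\ge8$ and $M_0\ge4$. Over all instances with at most $n_0$ unit-length jobs and positive integer weights at most $M_0$, the largest values of $Z^*/(A_d+M)$ and of $Z^*/(A_r+M)$ are both $\Theta(\log\min\{n_0,M_0\})$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

We have determined how much regret is saved by observing expirations in single machine scheduling of unit jobs with interval due-dates. Up to an additive term of the order of the largest weight, the saving is at most a logarithmic factor, and this order is attained. The fixed schedule that achieves the guarantee is the one given by the LB heuristic, which does not use the upper bounds at all. For unit weights and deterministic policies the exact bound is $Z^*\le2A_d+1$.

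We have not determined the best constant in front of $(A_r+M)\ln n$; our results place it between $1/\ln2$ and $11$. The sharp bound for randomized policies with unit weights is also open, as is the complexity of computing an optimal policy. Our proofs rely on slot prices that decrease with time, so release times and unequal processing times appear to need further ideas.

\begin{table}[ht!]
\caption{Main symbols.}\label{tab:0}
\centering
{\small
\begin{tabular}{|c|l|}
\hline
symbol & description\\
\hline
$M$ & largest weight of a job\\
$d^-$, $d^+$ & scenarios of all lower bounds and of all upper bounds\\
$d^V$ & upper bounds on $V$, lower bounds elsewhere\\
$G^*(d)$ & largest on-time weight in scenario $d$\\
$D(q,d)$ & dual objective for price vector $q$\\
$\Gamma$ & spread, $G^*(d^+)-G^*(d^-)$\\
$Z^*$, $Z_r$ & min-max regret of fixed schedules (deterministic, randomized)\\
$A_d$, $A_r$ & min-max regret of policies (deterministic, randomized)\\
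\hline
\end{tabular}
}
\end{table}

\end{document}
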